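\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf A Short Proof of the Parametric Rate for Semi-Supervised Noisy Mixture of Experts Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mixture of linear experts can be learned by clustering unlabeled covariates and running least trimmed squares within each cluster. The main theorem of Kwon, Mukherjee, and Bien states that, with bounded symmetric noise and well-separated experts, the estimation error from $n$ labeled observations is $o_p(\sqrt{\log n/n})$.

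We give a short proof of the stronger bound $O_p(n^{-1/2})$. It uses the law of large numbers, Chebyshev's inequality, and a volume calculation, and it needs no empirical process theory and no earlier result on trimmed estimators. The original statement requires one correction, because it is false for two-point and for uniform noise. We therefore add a nondegeneracy condition on the noise, which every strictly unimodal density satisfies. For densities that are Lipschitz near the trimming point, we prove that this condition is also necessary for the original conclusion.
\end{abstract}

\section{Introduction}

Unlabeled data can help with a heterogeneous regression problem when (i) the covariates fall into clusters and (ii) most responses within a cluster obey one simple model. The mixture of experts (MoE) framework of \citet{jacobs} is a natural way to describe such data. Building on a procedure from oceanography \citep{moore}, \citet{kmb} introduced the {\em noisy MoE model}, in which the cluster of an observation usually, but not always, identifies its expert. They estimate the clusters from the unlabeled data and then fit each expert by least trimmed squares (LTS; \citealt{r84}), so that observations belonging to other experts can be discarded.

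Their main result, Theorem~1, bounds the error of the fitted experts by $o_p(c_n)$, where $c_n=(n/\log n)^{-1/2}$. Their argument shows that one expert dominates each estimated cluster and then draws on the asymptotic theory of LTS. Most of the difficulty lies in that theory, since the LTS criterion is neither convex, nor smooth, nor an average of independent terms. \citet{va,vb} reaches the parametric rate over two articles by linearizing the normal equations, while \citet{zuo} works with stochastic equicontinuity.

In this paper, we obtain the rate directly. The LTS estimate is an ordinary least squares fit to the observations it retains. If it lies far from the truth, Pythagoras' theorem therefore supplies a whole ball of distant points at which the criterion is small. Chebyshev's inequality shows that any one distant point is unlikely to have a small criterion, and integrating this bound shows that a ball of them is unlikely too. The argument removes the logarithm from the rate and makes no demand on how fast the unlabeled sample grows.

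We cannot prove the theorem word for word, because it is false as stated: some bounded symmetric noise laws make the estimator inconsistent (Lemma~\ref{lem:false}). We add one condition on the noise (Assumption~\ref{ass:noise}) and keep the estimator and the full range of its tuning parameter. Among noise densities that are Lipschitz near the trimming point, our theorem covers every case in which the original statement is true (Lemma~\ref{lem:nec}).

Sections~\ref{sec:model} and~\ref{sec:alg} recall the model and the estimator. Section~\ref{sec:thm} states the results and outlines the proof. Section~\ref{sec:related} compares it with earlier arguments, and Section~\ref{sec:dis} discusses its scope. Complete proofs are in the appendices.

\section{Model}\label{sec:model}

Let $(X,Y)\in\mathbb R^p\times\mathbb R$, and let $Z,\tilde Z\in\{1,\ldots,K\}$ be latent labels for the expert and the cluster. The noisy MoE model is
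\begin{equation}\label{eq:model}
Y=\beta_{0k}+\beta_k^TX+\epsilon_k \ \text{ when } Z=k,
\qquad X\mid(\tilde Z=k)\sim N(\mu_k,\Sigma_k).
\end{equation}
The Gaussian components are distinct and nonsingular and have positive weights. Each $\epsilon_k$ is symmetric about zero and independent of $(X,Z,\tilde Z)$. From $N$ independent draws we observe the labeled data $\{(x_i,y_i)\}_{i=1}^n$ and the unlabeled data $\{x_i\}_{i=n+1}^N$. The distribution is held fixed as $n\to\infty$, with $N\geq n$.

We write $d=p+1$, $W=(1,X^T)^T$, $w_i=(1,x_i^T)^T$, and $B_k=(\beta_{0k},\beta_k^T)^T$. The Euclidean norm is $\|\cdot\|$, and $s(x)=\arg\max_k\P(\tilde Z=k\mid X=x)$ is the Bayes rule.

\section{Algorithm}\label{sec:alg}

Given a screening radius $M$ and a retaining hyper-parameter $\alpha$, \citet{kmb} estimate the experts as follows.
\begin{enumerate}
\item Fit a Gaussian mixture to the covariates, and let $\hat s$ be its Bayes rule.
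\item Form the screened clusters $I_k=\{i\leq n:\hat s(x_i)=k,\ \|x_i\|\leq M\}$.
\item With $h_k=\lfloor\alpha(|I_k|+p+1)\rfloor$, take any solution
\begin{equation}\label{eq:lts}
(\hat B_k,\hat J_k)\in\mathop{\arg\min}_{B\in\mathbb R^d,\ J\subset I_k,\ |J|=h_k}\ \sum_{i\in J}(y_i-w_i^TB)^2 .
\end{equation}
\end{enumerate}
They leave the method for fitting the mixture open and take its estimates to converge to the true parameters. We do the same. The fit may be any function of $x_1,\ldots,x_N$ whose weights, means, and covariances are consistent once the labels are matched. It may use or ignore the labeled covariates, and no rate of convergence is assumed.

\section{Theory}\label{sec:thm}

Our first assumption is Assumption~3 of \citet{kmb}. It gives each cluster a majority expert.

\begin{assumption}\label{ass:major}
For every $k$, $\P(s(X)=k)>0$ and $\P(Z=k\mid s(X)=k)>1/2$.
\end{assumption}

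After screening, the corresponding proportions are
\[
\gamma_k=\P\big(Z=k\mid s(X)=k,\ \|X\|\leq M\big),\qquad \gamma_0^*=\min_k\gamma_k .
\]
For $\alpha\in[1/2,\gamma_0^*)$, put $\lambda_k=\alpha/\gamma_k\in[1/2,1)$. This is the limiting ratio of $h_k$ to the number of observations in $I_k$ that come from expert $k$. Let $\P_k$ denote probability conditional on $\{Z=s(X)=k,\ \|X\|\leq M\}$, and define
\[
F_{k,v}(z)=\P_k\{(\epsilon_k-W^Tv)^2\leq z\},\qquad
q_k(v)=\int_0^\infty\{\lambda_k-F_{k,v}(z)\}_+\,dz .
\]
Thus $q_k(v)$ is the population LTS criterion at $B_k+v$: it integrates the lowest fraction $\lambda_k$ of the squared residuals of expert $k$. At $v=0$, trimming takes place at a point of
\[
\T_k=\{t\geq0:\P(|\epsilon_k|<t)\leq\lambda_k\leq\P(|\epsilon_k|\leq t)\},
\]
which is a compact interval and typically a single point.

\begin{assumption}\label{ass:noise}
For every $k$:
\begin{itemize}
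\item[(a)] $q_k(v)>q_k(0)$ for all $v\neq0$;
\item[(b)] on some neighborhood of $\T_k$, the law of $\epsilon_k$ has a density $f_k$ with $\sup_t 2tf_k(t)<\lambda_k$.
\end{itemize}
\end{assumption}

Part (a) says that the population criterion identifies the expert, and part (b) gives it positive curvature there. Both are statements about the population, and Section~\ref{subsec:explain} gives an easy way to check them. Our main result follows.

\begin{theorem}\label{thm:main}
In model \eqref{eq:model}, under Assumption~\ref{ass:major}, there is an $M^*$ such that $\gamma_0^*>1/2$ for all $M\geq M^*$. For each such $M$ there is a constant $C$, depending only on $M$ and the law of $(X,Z,\tilde Z)$, with the following property. Suppose that, for some $b>0$,
\begin{equation}\label{eq:sep}
|\epsilon_k|\leq b\ \text{ a.s.}\quad\text{and}\quad
|\beta_{0k}-\beta_{0l}|\geq M\|\beta_k-\beta_l\|+Cb
\qquad\text{for all } k\neq l .
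\end{equation}
If $\alpha\in[1/2,\gamma_0^*)$ and Assumption~\ref{ass:noise} holds, then
\[
\max_{1\leq k\leq K}\|\hat B_k-B_k\|_1=O_p(n^{-1/2}).
\]
In particular, the error is $o_p(c_n)$.
\end{theorem}

\begin{remark}
Condition \eqref{eq:sep} makes precise the original requirements of bounded noise and large gaps between the intercepts. We do not use the further assumptions of \citet{kmb} that the classes are balanced, that the density of $X$ has $K$ modes, that $X$ and $Z$ are independent given $\tilde Z$, or that $n/N\to0$.
\end{remark}

\subsection{Overview of the Proof of Theorem~\ref{thm:main}}

The proof, given in Appendix~\ref{app:main}, has four steps. Fix a cluster, let $Q(v)$ be its LTS criterion at $B_k+v$, and let $\hat v=\hat B_k-B_k$.

Steps 1 and 2 use the law of large numbers. The retained set must overlap the majority expert's observations substantially, which confines $\hat v$ to a fixed ball. On that ball the other experts' observations are trimmed, and consistency follows.

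Step 3 considers one fixed small $v$. We temporarily replace $h_k$ by the number of errors below a fixed threshold. The increment of the criterion is then bounded below by a sum of independent variables, and Chebyshev's inequality gives, for some $c>0$,
\[
\P\{Q(v)-Q(0)\leq cn\|v\|^2\}\lesssim \frac1{n\|v\|^2}.
\]

Step 4 passes from a fixed $v$ to $\hat v$. The event just displayed occurs at every point of a ball around $\hat v$ whose radius is proportional to $\|\hat v\|$. Such a ball has constant mass under the scale-invariant measure $dv/\|v\|^d$. Yet the expected mass of all points beyond radius $r$ at which the event occurs is $O(1/(nr^2))$. Markov's inequality then gives the rate.

\subsection{Explanation of the Main Result}\label{subsec:explain}

Assumption~\ref{ass:noise} follows from a familiar shape condition that does not involve the covariates.

\begin{lemma}\label{lem:uni}
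Suppose that $\epsilon_k$ is bounded and has a symmetric density that is nonincreasing on $(0,\infty)$. Then $\T_k$ is a single point $\tau_k$. If the density is not constant on $(0,\tau_k)$, Assumption~\ref{ass:noise} holds for this $k$.
\end{lemma}

For example, Theorem~\ref{thm:main} applies to truncated normal, truncated $t$, truncated Laplace, and triangular noise, for all $M\geq M^*$ and all $\alpha\in[1/2,\gamma_0^*)$. The lemma does not require the density to be continuous or bounded.

\subsection{Further Results}

The next two lemmas explain why Assumption~\ref{ass:noise} is present. Neither is used to prove Theorem~\ref{thm:main}. In both, all hypotheses of the theorem other than Assumption~\ref{ass:noise} are in force.

\begin{lemma}\label{lem:false}
If $\epsilon_k$ equals $b$ or $-b$ with probability $1/2$ each, then $\P(\|\hat B_k-B_k\|\geq a_0)\to1$ for some $a_0>0$.
\end{lemma}

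This noise is symmetric, centered, and bounded, and the lemma holds however far apart the intercepts are. It is therefore a counterexample to the literal statement of Theorem~1 of \citet{kmb}. Requiring a smooth density does not remove the need for Assumption~\ref{ass:noise}.

\begin{lemma}\label{lem:nec}
Suppose that $\epsilon_k$ has a density that is Lipschitz near $\T_k$ and that Assumption~\ref{ass:noise} fails for this $k$. If $N$ grows sufficiently fast with $n$, then
\[
\liminf_{n\to\infty}\P\big(\|\hat B_k-B_k\|\geq n^{-3/7}\big)>0,
\]
so the error is not $o_p(c_n)$.
\end{lemma}

For such densities, then, the original conclusion holds throughout the regime $n/N\to0$ if and only if Assumption~\ref{ass:noise} holds. Uniform noise fails it, because $2\tau_kf_k(\tau_k)=\lambda_k$.

\section{Related Methods: Least Trimmed Squares}\label{sec:related}

The closest work is \citet{kmb}, to whom the model, the estimator, and the decomposition of each cluster into a majority and a remainder are due. Our comparison is with the proof as outlined in their Section~4.1, as we did not have access to its appendix. They calculate means and variances of the cluster counts and then turn to the LTS literature for the rate.

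In that literature, \citet{va,vb} proves consistency and then asymptotic linearity of the normal equations, and \citet{cizek} treats nonlinear regression with dependent data. \citet{zuo} takes a shorter route through a generalized Glivenko--Cantelli theorem and a general limit theorem based on stochastic equicontinuity. The Hessian in his Lemma~2.2 does not contain the density terms of our \eqref{eq:second}, so no counterpart of Assumption~\ref{ass:noise}(b) appears there. \citet{bn} study a related model in which outlying errors are extreme relative to the good ones. General rate theorems for M-estimators \citep[Section~5.8]{vdv} offer another route, but they require a maximal inequality, usually proved by chaining, and the random trimming threshold still has to be handled. Our proof of the rate bounds the criterion at only one point at a time, and it uses only variances.

Several of its ingredients are standard. The overlap argument in Step~2 is the one behind the breakdown point of LTS \citep{r84,rl}. Inequality \eqref{eq:layer} is the usual variational formula for a sum of order statistics; see \citet{ot}. The factor $\lambda-2\tau f(\tau)$ is familiar from the asymptotic variance of LTS \citep{rl}, and the monotonicity used for Lemma~\ref{lem:uni} is a one-dimensional case of the inequality of \citet{anderson}. That LTS is least squares on its retained set underlies the algorithm of \citet{rv}. Integration against $dv/\|v\|^d$ is a continuous form of the usual peeling and covering arguments. The simplification comes from combining the last two facts with the change of retained count in Step~3.

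\section{Discussion}\label{sec:dis}

We have proved a corrected form of the main theorem of \citet{kmb}, with the rate $n^{-1/2}$, by elementary means. The clustering needs only to be consistent. It depends on the covariates alone, so it changes which observations enter a regression without disturbing the symmetry of their errors.

Our necessity result does not cover all noise laws. Outside the class of Lemma~\ref{lem:nec}, we claim only that Assumption~\ref{ass:noise} is sufficient. Like the original theorem, ours concerns a global solution of \eqref{eq:lts}. It would be useful to know whether a similar argument applies to the local solutions found by fast LTS algorithms.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

As $M\to\infty$, each $\gamma_k$ tends to $\P(Z=k\mid s(X)=k)$, which proves the first assertion. For the second, it suffices to treat one $k$ and take the largest of the $K$ resulting constants $C$. We drop the subscript $k$, except in $\P_k$, and write $\epsilon_i$ for the error of observation $i$. Limits of random quantities are in probability, and ``w.h.p.''\ means with probability tending to one.

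Put $L=\sqrt{1+M^2}$, so that $\|w_i\|\leq L$ for $i\in I$, and let
\[
G=\{i\in I:Z_i=k\},\qquad m=|G|,\qquad e_i(v)=y_i-w_i^T(B+v).
\]
For $i\in G$ we have $e_i(v)=\epsilon_i-w_i^Tv$. Let $Q(v)$ be the sum of the $h$ smallest $e_i(v)^2$ over $I$, and let $S_j(v)$ be the sum of the $j$ smallest over $G$, for $0\leq j\leq m$. Then $\hat v=\hat B-B$ minimizes $Q$, and $Q\leq S_h$ when $h\leq m$.

Let $\nu_v(z)=\#\{i\in G:e_i(v)^2\leq z\}$. Exactly $\{j-\nu_v(z)\}_+$ of the terms of $S_j(v)$ exceed $z$. Hence, for every $t\geq0$,
\begin{equation}\label{eq:layer}
S_j(v)=\int_0^\infty\{j-\nu_v(z)\}_+\,dz
\ \geq\ \int_0^{t^2}\{j-\nu_v(z)\}\,dz
=jt^2-\sum_{i\in G}\{t^2-e_i(v)^2\}_+,
\end{equation}
with equality if $j=\nu_v(t^2)$.

\paragraph{Step 1: Laws of large numbers.}
The log-ratio of two distinct Gaussian densities is a nonconstant polynomial. The gap between the two largest weighted component densities at $X$ is therefore almost surely positive. The fitted weighted densities converge uniformly on $\{\|x\|\leq M\}$, so for each $\zeta>0$, w.h.p.\ $\hat s=s$ wherever in this ball the gap exceeds $\zeta$. Letting $\zeta\downarrow0$ shows that $\hat s$ and $s$ disagree on only $o_p(n)$ screened observations. With $\pi=\P(s(X)=k,\|X\|\leq M)>0$, the law of large numbers now gives
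\[
|I|/n\to\pi,\qquad m/|I|\to\gamma,\qquad h/m\to\lambda,\qquad \nu_v(z)/m\to F_v(z).
\]
By the first equality in \eqref{eq:layer} and bounded convergence, $S_h(v)/m\to q(v)$ for each $v$. On any bounded set, the functions $S_h/m$ have a common nonrandom Lipschitz constant. Thus $q$ is continuous and
\begin{equation}\label{eq:lln}
S_h/m\to q\quad\text{uniformly on bounded sets.}
\end{equation}

Let $\kappa=(\gamma-1/2)/2$. Apply the same reasoning with the errors replaced by zero and $h$ replaced by $\lceil\kappa m\rceil$. The limit is then $\int_0^\infty[\kappa-\P_k\{(W^Tv)^2\leq z\}]_+\,dz$. It is positive for $v\neq0$ because $\P_k(W^Tv=0)=0$. Denote its minimum on the unit sphere by $2\sigma^2>0$. Then, w.h.p.,
\begin{equation}\label{eq:design}
\sum_{i\in J}(w_i^Tv)^2\geq\sigma^2m\|v\|^2
\quad\text{for all $v$ and all $J\subset G$ with $|J|\geq\kappa m$.}
\end{equation}
Also, $(h+m-|I|)/m\to(\alpha+\gamma-1)/\gamma>\kappa$. We may therefore work on the event that \eqref{eq:design} holds, $h\leq m$, and $h+m-|I|\geq\kappa m>0$.

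\paragraph{Step 2: Removing the other experts.}
The set $J=\hat J\cap G$ has at least $h+m-|I|$ elements, and $Q(\hat v)\leq Q(0)\leq mb^2$. By \eqref{eq:design} and the triangle inequality,
\[
\sigma\sqrt m\,\|\hat v\|
\leq\Big(\sum_{i\in J}e_i(\hat v)^2\Big)^{1/2}+\Big(\sum_{i\in J}\epsilon_i^2\Big)^{1/2}
\leq2b\sqrt m .
\]
Thus $\|\hat v\|\leq R:=2b/\sigma$. Put $A=b+LR$ and $C=2+4L/\sigma$, so that $Cb=2A$. For $\|v\|\leq R$, we have $|e_i(v)|\leq A$ on $G$, while \eqref{eq:sep} gives $|e_i(v)|\geq Cb-b-LR=A$ on $I\setminus G$. Hence
\begin{equation}\label{eq:clean}
Q(v)=S_h(v)\qquad\text{for }\|v\|\leq R .
\end{equation}
By \eqref{eq:lln}, \eqref{eq:clean}, and Assumption~\ref{ass:noise}(a), $\hat v\to0$.

\paragraph{Step 3: A bound at one point.}
Define the even function
\[
g_t(a)=\E(t^2-\epsilon^2)_+-\E\{t^2-(\epsilon-a)^2\}_+ .
\]
By Assumption~\ref{ass:noise}(b), $\P(|\epsilon|\leq t)=\lambda$ on $\T$, so $0\notin\T$ and $f$ is bounded near $\T$. Let $\delta>0$ be small, let $t$ be within $\delta$ of $\T$, and let $|a|\leq\delta$. Then $g_t'(a)=2\E[(a-\epsilon)\one\{|\epsilon-a|\leq t\}]$ is Lipschitz in $a$, and for almost every $a$,
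\begin{equation}\label{eq:second}
\tfrac12g_t''(a)=\P(|\epsilon-a|\leq t)-tf(t+a)-tf(t-a).
\end{equation}
By Assumption~\ref{ass:noise}(b), we can fix $\delta$ so that the right side is at least some $\eta>0$ for all these $t$ and $a$. Since $g_t(0)=g_t'(0)=0$,
\begin{equation}\label{eq:curv}
g_t(a)\geq\eta a^2\qquad\text{for }|a|\leq\delta .
\end{equation}

On the $\delta$-neighborhood of $\T$, the distribution function of $|\epsilon|$ is continuous and takes values on both sides of $\lambda$. So w.h.p.\ we can choose $t$ there, as a function of $h/m$, with $\P(|\epsilon|\leq t)=h/m$. This event and the event of Step~1 are determined by the covariates and the labels $Z_i$. We now condition on those variables and suppose that both events occur. Then $G$, $h$, and $t$ are fixed, and the $\epsilon_i$, $i\in G$, are independent copies of $\epsilon$. In particular, $H=\nu_0(t^2)$ is binomial with mean $h$ and variance at most $m$.

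Fix $v$ with $0<\|v\|\leq r_0:=\min(R,\delta/L)$. Put $\Lambda=2AL$ and $D_j=S_j(v)-S_j(0)$. Between $0$ and $v$, each squared residual in $G$ changes by at most $\Lambda\|v\|$, and hence so does each of their order statistics. Therefore
\begin{equation}\label{eq:count}
|D_j-D_h|\leq\Lambda\|v\|\,|j-h|\qquad(0\leq j\leq m).
\end{equation}
For $j=H$, inequality \eqref{eq:layer} is an equality at $0$, so
\[
D_H\geq\sum_{i\in G}\xi_i,\qquad
\xi_i=(t^2-\epsilon_i^2)_+-\{t^2-e_i(v)^2\}_+ .
\]
The $\xi_i$ are independent, $|\xi_i|\leq\Lambda\|v\|$, and $\E\xi_i=g_t(w_i^Tv)$. By \eqref{eq:design} and \eqref{eq:curv}, their means sum to at least $2cm\|v\|^2$, where $c=\eta\sigma^2/2$. Together with \eqref{eq:clean} and \eqref{eq:count}, this gives
\[
Q(v)-Q(0)\geq2cm\|v\|^2-\Big[\,\Big|\sum_{i\in G}(\xi_i-\E\xi_i)\Big|+\Lambda\|v\|\,|H-h|\,\Big].
\]
The bracket has second moment at most $4\Lambda^2m\|v\|^2$. By Chebyshev's inequality,
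\begin{equation}\label{eq:point}
\P\{Q(v)-Q(0)\leq cm\|v\|^2\}\leq\frac{4\Lambda^2}{c^2m\|v\|^2}.
\end{equation}

\paragraph{Step 4: From one point to the minimizer.}
Since $\hat v$ is a least squares solution on $\hat J$, Pythagoras' theorem gives, for every $v$,
\begin{equation}\label{eq:pyth}
Q(v)\leq\sum_{i\in\hat J}e_i(v)^2
=Q(\hat v)+\sum_{i\in\hat J}\{w_i^T(v-\hat v)\}^2
\leq Q(\hat v)+mL^2\|v-\hat v\|^2 .
\end{equation}
Let $\rho=\frac12\min(1,\sqrt c/L)$, and for $r>0$ let
\[
\V=\{v:\ r\leq\|v\|\leq r_0,\ \ Q(v)-Q(0)\leq cm\|v\|^2\}.
\]
Suppose that $2r\leq\|\hat v\|\leq r_0/2$. Every $v$ in the ball $\|v-\hat v\|\leq\rho\|\hat v\|$ satisfies $\|\hat v\|/2\leq\|v\|\leq2\|\hat v\|$ and $L^2\|v-\hat v\|^2\leq c\|v\|^2$. Since $Q(\hat v)\leq Q(0)$, \eqref{eq:pyth} shows that this ball lies in $\V$. Writing $\omega_d$ for the volume of the unit ball, we obtain
\[
\int_\V\frac{dv}{\|v\|^d}\geq\omega_d(\rho/2)^d .
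\]
On the other hand, Fubini's theorem and \eqref{eq:point} give
\[
\E\int_\V\frac{dv}{\|v\|^d}
\leq\frac{4\Lambda^2}{c^2m}\int_{\|v\|\geq r}\frac{dv}{\|v\|^{d+2}}
=\frac{2d\,\omega_d\Lambda^2}{c^2mr^2}.
\]
By Markov's inequality,
\[
\P(2r\leq\|\hat v\|\leq r_0/2)\leq\frac{C'}{mr^2},\qquad C'=2d(2/\rho)^d\Lambda^2/c^2 .
\]
Take $r=T/\sqrt m$ and remove the conditioning. Since $\hat v\to0$ and the excluded events have probability tending to zero,
\[
\limsup_{n\to\infty}\P(\sqrt m\,\|\hat v\|\geq2T)\leq C'/T^2\qquad\text{for every }T>0 .
\]
As $m/n\to\pi\gamma>0$ and $\|\hat v\|_1\leq\sqrt d\,\|\hat v\|$, the theorem follows. \qed

\section{Proofs of the Lemmas}

We keep the notation of Appendix~\ref{app:main}.

\begin{proof}[Proof of Lemma~\ref{lem:uni}]
The distribution function of $|\epsilon|$ is continuous and increases strictly until it reaches one, so $\T=\{\tau\}$. As $f$ is nonincreasing and not constant on $(0,\tau)$,
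\[
\lambda=2\int_0^\tau f(u)\,du>2\tau f(\tau-).
\]
This gives Assumption~\ref{ass:noise}(b), and hence \eqref{eq:curv} for $t=\tau$. For all $a>0$,
\[
g_\tau'(a)=2\int_0^\tau u\{f(a-u)-f(a+u)\}\,du\geq0,
\]
because $|a-u|\leq a+u$. So $g_\tau(a)>0$ for every $a\neq0$. Finally, $q(v)\geq\int_0^{\tau^2}\{\lambda-F_v(z)\}\,dz$, with equality at $v=0$. Therefore $q(v)-q(0)\geq\int g_\tau(W^Tv)\,d\P_k>0$ for $v\neq0$.
\end{proof}

The derivations of \eqref{eq:lln}, \eqref{eq:clean}, and \eqref{eq:pyth} did not use Assumption~\ref{ass:noise}, nor did that of \eqref{eq:count}, which holds for all $\|v\|\leq R$. Evaluating \eqref{eq:pyth} at $0$ and using $Q(\hat v)\leq Q(v)\leq S_h(v)$ shows that, w.h.p.,
\begin{equation}\label{eq:lower}
mL^2\|\hat v\|^2\geq S_h(0)-S_h(v)\qquad\text{for every }v.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:false}]
Let $a=(1-\lambda)/\lambda\in(0,1]$ and $v=(ab,0,\ldots,0)^T$. Then $q(0)=\lambda b^2$, whereas
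\[
q(v)=b^2\big\{\tfrac12(1-a)^2+(\lambda-\tfrac12)(1+a)^2\big\}=\lambda b^2-b^2(1-\lambda)^2/\lambda .
\]
The claim follows from \eqref{eq:lln} and \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nec}]
For fixed $n$, the argument of Step~1 shows that $\hat s$ and $s$ agree on all screened labeled observations with probability tending to one as $N\to\infty$. If $N$ grows fast enough, we may therefore take $\hat s=s$. Then $h=\alpha\sum_{i\leq n}\one\{i\in I\}+O(1)$, with independent summands. We work without conditioning. By \eqref{eq:lower}, it suffices to find $v=v_n$ such that
\begin{equation}\label{eq:goal}
\liminf_{n\to\infty}\P\{S_h(v)-S_h(0)<-n^{1/6}\}>0,
\end{equation}
since this event forces $\|\hat v\|\geq n^{-5/12}/L$, which exceeds $n^{-3/7}$ for large $n$.

\emph{Case 1: part (a) fails.} Take $v\neq0$ with $q(v)\leq q(0)$. For $u\in\{0,v\}$, the function $F_u$ is continuous, so we can choose $z_u$ with $F_u(z_u)=\lambda$. Put $\phi_i(u)=\one\{i\in G,\ e_i(u)^2\leq z_u\}$ and $H_u=\sum_{i\leq n}\phi_i(u)$. Then
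\[
S_h(v)-S_h(0)\leq U+(b+L\|v\|)^2\big(|H_0-h|+|H_v-h|\big),
\]
where $U=\sum_{i\leq n}\{\phi_i(v)e_i(v)^2-\phi_i(0)e_i(0)^2\}$ has mean $n\pi\gamma\{q(v)-q(0)\}\leq0$. Up to $O(1)$, the vector $(U-\E U,\,H_0-h,\,H_v-h)$ is a sum of $n$ independent, identically distributed, bounded, centered vectors. Divided by $\sqrt n$, it has a normal limit.

The summands of the last two coordinates take finitely many values. The summand of $U$ does not: on $\{\phi_i(0)=1\}$ it equals either $-\epsilon_i^2$ or $(w_i^Tv)^2-2\epsilon_iw_i^Tv$, and both variables are atomless given $i\in G$. It is thus not an affine function of the other two summands. Hence the first coordinate of the limit has positive conditional variance given the others. It follows that $\liminf_n\P\{S_h(v)-S_h(0)<-\sqrt n\}>0$, which implies \eqref{eq:goal}.

\emph{Case 2: part (b) fails.} By continuity and compactness, $2\tau f(\tau)\geq\lambda$ for some $\tau\in\T$. Let $a=n^{-1/3}$, $v=(a,0,\ldots,0)^T$, and $H'=\nu_v(\tau^2)$. Define $\xi_i$ as in Step~3 with $t=\tau$, and put $U=\sum_{i\in G}\xi_i$. For $j=H'$, inequality \eqref{eq:layer} is now an equality at $v$, so \eqref{eq:count} gives
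\[
S_h(v)-S_h(0)\leq U+\Lambda a|H'-h| .
\]
Since $f$ is Lipschitz near $\tau$, formula \eqref{eq:second} applies and gives $g_\tau(a)\leq O(a^3)$, so $\E U\leq O(1)$. Similarly,
\[
\P(|\epsilon-a|\leq\tau)-\lambda=\int_0^a\{f(\tau+u)-f(\tau-u)\}\,du=O(a^2),
\]
so $\E(H'-h)=o(\sqrt n)$. The variables $\xi_i/a$ are uniformly bounded and converge almost surely to $-2\epsilon_i\one\{|\epsilon_i|\leq\tau\}$. By the central limit theorem for bounded triangular arrays,
\[
n^{-1/2}\big((U-\E U)/a,\ H'-h\big)
\]
has a centered normal limit. Its first coordinate has positive variance and, by the symmetry of $\epsilon$, is uncorrelated with the second. Thus $\liminf_n\P(U+\Lambda a|H'-h|<-a\sqrt n)>0$. Since $a\sqrt n=n^{1/6}$, this proves \eqref{eq:goal}.
\end{proof}

\end{document}
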